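# An integral test for rates of convergence in multicategory classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and You determined the minimax rate $\epsilon_n$ of multicategory classification on a class $\mathcal D^{(\lambda,\omega)}$ of smooth distributions. In a minimax bound the worst distribution may change with the sample size $n$. We determine which errors one distribution can force at all sample sizes together. A nonincreasing sequence $\{a_n\}$ can be forced, up to a constant factor, if and only if $\sum_n a_n(\epsilon_n^{-1}-\epsilon_{n-1}^{-1})<\infty$. The upper bound is attained by one sequence of estimates, for every smoothness and every marginal distribution on the cube. We also find its exact order in the number $m$ of classes, which is $1$ or $\log m$ according to the smoothness. The test holds for binary classification with nonstandard cost as well.

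**Keywords:** rate of convergence, individual lower bound, modulus of continuity, multicategory classification.

**MR Subject Classification:** 62C20, 62H30, 62G20

## 1 Introduction

Let $(X,Y)$ take values in $I\times\{0,\dots,m-1\}$, where $I=[0,1]^d$ and $m\ge2$. Write $\mu$ for the law of $X$ and $\eta_i(x)=P\{Y=i\mid X=x\}$. A classifier $g$ has error $L(g)=P\{g(X)\ne Y\}$. If $L^*$ is the least possible error, then
$$L(g)-L^*=\int\big(\max_i\eta_i(x)-\eta_{g(x)}(x)\big)\,d\mu(x).\tag{1.1}$$
A sequence of estimates $\{g_n\}$ assigns a classifier $g_n$ to the first $n$ terms $D_n$ of a sequence of independent copies of $(X,Y)$. We put $e_n=EL(g_n)-L^*$.

A minimax rate for a class $\mathcal D$ describes $\inf_{g_n}\sup_{\mathcal D}e_n$ for each $n$ separately. When data accumulate, however, their distribution stays fixed. This leads to two other notions.

**Definition 1.1** A positive sequence $\{a_n\}$ is an *individual lower rate* for $\mathcal D$ if, for every $\{g_n\}$, some distribution in $\mathcal D$ satisfies $\limsup e_n/a_n>0$. It is a *permanent lower rate* if the same holds with $\liminf$ in place of $\limsup$.

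Yang [2] obtained minimax rates for two classes. Chen and You [1, Theorem 2.8] treated a fixed $m$, a uniform $X$, and functions $\eta_i$ whose derivatives of order $\lambda$ have a concave modulus of continuity $\omega$. Their minimax rate is
$$\epsilon_n=q_n^\lambda\omega(q_n),\qquad\text{where}\quad q_n^{2\lambda+d}\omega^2(q_n)=1/n .$$
Faster rates under margin conditions were given by Audibert and Tsybakov [3], and were extended to several classes in [4], [5] and to general costs in [6]. These results concern the worst case at each $n$.

The closest work on fixed distributions is that of Antos [7]. For binary Hölder classes he found individual lower rates arbitrarily close to $\epsilon_n$. His bounds, like those of [8] and [9], are asserted for infinitely many $n$. In the other direction, the excess error of a plug-in rule at a fixed distribution is of smaller order than the $L_2$ error of its regression estimate ([10, Theorem 6.5], [1, Corollary 2.3]). The size of that gain is not specified.

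We strengthen both halves of the theorem of [1] by means of the norm
$$\|a\|_*=\sum_{n\ge1}\Big(\frac1{\epsilon_n}-\frac1{\epsilon_{n-1}}\Big)\sup_{k\ge n}|a_k|,\qquad \frac1{\epsilon_0}:=0 .$$
It dominates $\sup_n|a_n|/\epsilon_n$, and it is infinite for $a_n=\epsilon_n$. We construct estimates for which $\|\{e_n\}\|_*$ is bounded uniformly over the class, even when $\mu$ is arbitrary and $\lambda,\omega$ are unknown. Conversely, every positive sequence of finite norm is a permanent lower rate. The full statement, with the sharp dependence on $m$, is Theorem 2.8.

For example, let $\omega(t)=t^\gamma$ and $\beta=\lambda+\gamma$. Then
$$n^{-\beta/(2\beta+d)}\{\log (n+1)\}^{-s}\ \text{ is a permanent lower rate if and only if }\ s>1 .$$
To our knowledge this is new even for two classes and uniform $X$. For $0<\gamma<1$ we also show that the logarithmic gain is impossible when $\eta$ itself is to be estimated. Permanent rates therefore separate classification from regression, although their minimax rates agree.

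Several tools are borrowed. The upper bound compares pointwise estimation errors with the gaps between classes, as in [3]. It uses the logarithmic potential of exponential weights [11], bases of maximal determinant [12], and norming sets [13]. Arbitrary marginals are handled by a maximal inequality, Lemma 2.1. The lower bound starts from the packing of cubes used in [7] and [1]. We add an exponential estimate that permits a union bound over all $n$.

## 2 Multicategory classification

Fix an integer $\lambda\ge0$ and a continuous, nondecreasing, concave function $\omega$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The letters $C,c$ denote positive constants depending only on $d,\lambda,\omega$. They never depend on $m$ or $\mu$.

**Definition 2.1** Let $\mathcal F^{(\lambda,\omega)}$ consist of the $f\in C^\lambda(\mathbb R^d)$ with $|D^\alpha f(x)-D^\alpha f(z)|\le\omega(\|x-z\|)$ whenever $|\alpha|=\lambda$. The class $\mathcal D_*^{(\lambda,\omega)}$ consists of the distributions for which $\mu$ is any probability measure on $I$, all $\eta_i$ lie in $\mathcal F^{(\lambda,\omega)}$, and $\eta(x)$ is a probability vector for every $x\in I$. The class $\mathcal D^{(\lambda,\omega)}$ of [1] is the subclass with $\mu$ uniform.

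Put $\psi(t)=t^\lambda\omega(t)$, so that $\epsilon_n=\psi(q_n)$ and $nq_n^d\epsilon_n^2=1$. Concavity gives $\psi(st)\ge s^{\lambda+1}\psi(t)$ for $0<s\le1$. Hence, for large $n$,
$$n^{-1/d}\le q_n\le Cn^{-1/(2\lambda+2+d)}\le1,\qquad n^{-1/2}\le\epsilon_n\le1.\tag{2.1}$$
The sequence $\epsilon_n$ is nonincreasing and tends to $0$, while $\sqrt n\,\epsilon_n$ increases.

**Definition 2.2** We say that $\psi$ has *power decay* if, for some $\gamma\in(0,1]$ and some $C$,
$$\psi(st)\le Cs^\gamma\psi(t),\qquad 0<s,t\le1 .$$
Set $\Lambda_m=1$ in this case, and $\Lambda_m=\log m$ otherwise.

Power decay holds if $\lambda\ge1$ or if $\omega$ is a power. It fails if $\lambda=0$ and $\omega(t)=1/\log(1/t)$ near zero.

Our norm can be written as
$$\|a\|_*=\int_0^\infty A(u)\,du,\qquad A(u)=\sup\{|a_n|:\epsilon_n\le1/u\}.\tag{2.2}$$
Since $A$ is nonincreasing, $|a_n|\le\|a\|_*\epsilon_n$, and $\|a\|_*<\infty$ implies $a_n=o(\epsilon_n)$. For nondecreasing $F\ge0$ and for $\delta>0$ we have
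$$\|\{F(\epsilon_n)\}\|_*\le\int_0^\infty F(1/u)\,du,\qquad \|\{\epsilon_nn^{-\delta}\}\|_*\le\sum_nn^{-1-\delta}.\tag{2.3}$$
The second inequality uses $1-\epsilon_n/\epsilon_{n-1}\le1-\sqrt{1-1/n}\le1/n$.

We begin with the upper bound. Dyadic cubes are taken so that each generation partitions $I$, and $|Q|$ denotes volume. Let $\Pi$ be the space of polynomials of degree at most $\lambda$, and let $\nu=\dim\Pi$. Points $z_1,\dots,z_k$ are said to *represent* a point $x$ of a dyadic cube $Q$ if there are weights $u_j$, vanishing when $z_j\notin Q$, such that
$$\sum_j|u_j|\le2\nu,\qquad \sum_ju_jP(z_j)=P(x)\quad\text{for all }P\in\Pi.\tag{2.4}$$
Let $T_Q(x)$ be the least $k$ for which $k$ independent points from $\mu$ represent $x$ with probability at least $1/2$. It is infinite if there is no such $k$. Define
$$M(x)=\sup_{Q\ni x}\sqrt{|Q|\,T_Q(x)}\ \ge1 .$$
This one function will control the effect of $\mu$ at all sample sizes.

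**Lemma 2.1** For every $\mu$ and $s>0$, we have $\mu\{M^2>s\}\le C/s$. In particular, $\int M\,d\mu\le C$.

**Proof.** We first show that
$$\mu\{x\in Q:T_Q(x)>t\}\le2\nu/t .\tag{2.5}$$
We may assume $t\ge1$. Let $k=\lfloor t\rfloor$ and draw $k+1$ points. The evaluation functionals on $\Pi$ at the points lying in $Q$ span a space of dimension at most $\nu$. Among them choose a basis whose determinant has the largest absolute value. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. Thus at most $\nu$ points lie in $Q$ without being represented by the remaining $k$. By symmetry, the last point has this property with probability at most $\nu/(k+1)$. That probability is at least $\frac12\mu\{x\in Q:T_Q(x)>k\}$, which proves (2.5).

Next divide $Q$ into its $K=2^{rd}$ descendants of order $r$. By equivalence of norms on $\Pi$, we can fix $r=r(d,\lambda)\ge1$ so that every $P\in\Pi$ oscillates by at most $\frac12\sup_Q|P|$ on each of them. If points $z_j\in Q$ meet all $K$ descendants, then $\sup_Q|P|\le2\max_j|P(z_j)|$. By the Hahn–Banach theorem these points represent every $x\in Q$. If each descendant has mass at least $4K/t$, then $\lfloor t\rfloor$ independent points miss one of them with probability at most $Ke^{-2K}\le1/2$. In that case $T_Q\le t$ throughout $Q$.

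Call a dyadic cube $R$ *light* if $\mu(R)<4K^2|R|/s$. The maximal light cubes are disjoint, so their union $\Omega$ has mass at most $4K^2/s$.

Suppose that $x\in Q\setminus\Omega$ and $|Q|T_Q(x)>s$. The argument above, with $t=s/|Q|$, shows that $Q$ has a light descendant of order $r$. The maximal light cube containing this descendant omits $x$, so it is strictly contained in $Q$. Hence $Q$ is one of the $r$ nearest ancestors of a maximal light cube. The volumes of all such ancestors add up to at most $rK$. Applying (2.5) to each of them gives
$$\mu\{M^2>s\}\le(4K^2+2\nu rK)/s.\qquad\blacksquare$$

Now fix a probability vector $\eta$. Put $p=\max_i\eta_i$ and $\Delta_i=p-\eta_i$, and order the gaps as $0=\Delta_{(1)}\le\dots\le\Delta_{(m)}$. For $1\le k\le m$ and $s>0$ let
$$r_k(s)=\frac{\sum_{j\le k}\Delta_{(j)}e^{-\Delta_{(j)}/s}}{\sum_{j\le k}e^{-\Delta_{(j)}/s}} .$$
For $y\in\mathbb R^m$, let $\pi=\pi(y,k,s)$ be the probability vector proportional to $e^{y_i/s}$ on the $k$ largest coordinates of $y$, and zero elsewhere. Ties are broken by index.

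**Lemma 2.2** The quantity $r_k(s)$ is nondecreasing in $k$ and in $s$, and
$$\int_0^\infty r_k(1/u)\,du\le\log k.\tag{2.6}$$
If $k=m$ or $k\ge4/p$, then
$$\sum_i\pi_i\Delta_i\le5e^{2\|y-\eta\|_\infty/s}\,r_k(s).$$

**Proof.** Increasing $k$ adds a largest value to a weighted mean, so the mean does not decrease. Let $Z(u)=\sum_{j\le k}e^{-u\Delta_{(j)}}$. Then $r_k(1/u)=-(\log Z)'(u)$. Convexity of $\log Z$ gives monotonicity in $s$, and $1\le Z\le Z(0)=k$ gives (2.6).

Let $S$ and $S^*$ index the $k$ largest coordinates of $y$ and $\eta$, respectively. Since $\sum_Se^{y_i/s}\ge\sum_{S^*}e^{y_i/s}$,
$$\pi_i\le e^{2\|y-\eta\|_\infty/s}\,e^{-\Delta_i/s}/Z(1/s).$$
This settles the case $k=m$.

If $k\ge4/p$, every rank $j\in[k/2,k]$ has $\Delta_{(j)}\ge p-1/j\ge p/2$. For $i\notin S^*$ it follows that $\Delta_{(j)}\le\Delta_i\le2\Delta_{(j)}$. There are at least $k/2$ such ranks. Averaging over them gives
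$$\Delta_ie^{-\Delta_i/s}\le\frac4k\sum_{j\le k}\Delta_{(j)}e^{-\Delta_{(j)}/s}.$$
Sum this over the at most $k$ indices in $S\setminus S^*$, and add the terms in $S^*$. ■

We now define the estimates. Take $g_1=0$. For $n\ge2$, use the first $n'=\lceil n/2\rceil$ observations for training and the other $n''$ for validation. A *candidate* is specified by

- a degree $\ell\in\{0,\dots,n\}$ and a side length $h\in\{1,2^{-1},\dots,2^{-n}\}$;
- an integer $1\le k\le\min(m,n)$ and two numbers $\tau,b\in\{1/n,2/n,\dots,1\}$;
- a seed $t\in\{1/n^2,2/n^2,\dots,1\}$.

Given $x$, let $Q$ be the dyadic cube of side $h$ containing it. Consider (2.4) for the training points, with degree $\ell$ in place of $\lambda$. If it has no solution, let $\pi$ be the point mass at class $0$. Otherwise take the solution of least $\|u\|_\infty$, breaking ties by least Euclidean norm, and set
$$\hat\eta_i=\sum_ju_j1_{\{Y_j=i\}},\qquad \sigma^2=\|u\|_\infty,\qquad s=\tau+2\sigma\sqrt b\log(e/b),\qquad\pi=\pi(\hat\eta,k,s).$$
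The candidate predicts the least $i$ with $\pi_0+\dots+\pi_i\ge t$. There are at most $n^9$ candidates.

For $0\le j\le n$, let $\mathcal G_j$ consist of the classifiers that agree with some candidate on each dyadic cube of side $2^{-j}$. The candidate may vary from cube to cube. Choose $g_n$ by minimizing, over $j$ and $g\in\mathcal G_j$, the validation error of $g$ plus
$$\operatorname{pen}(j)=\sqrt{6\cdot2^{jd}\log n/n''}.$$
This construction does not use $\lambda$, $\omega$ or $\mu$.

For fixed $\ell,h,k,\tau,b$, write $\varrho(x)=E\sum_i\pi_i\Delta_i$. From now on $p$, $\Delta_i$ and $r_k$ are computed from $\eta(x)$. Always $\varrho(x)\le p(x)$.

**Lemma 2.3** Suppose that $\ell=\lambda$, $\tau\ge\psi(h)$, $p\le b$ on $Q$, and $V:=32\nu T_Q(x)/n\le b$. Put $s_*=\tau+2\sqrt{Vb}\log(e/b)$. Then
$$\varrho(x)\le bV+\begin{cases}Cr_k(s_*),&\text{if }k=m\text{ or }k\ge4/p(x),\\ Cs_*,&\text{if }k=1.\end{cases}$$

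**Proof.** Write $T=T_Q(x)$. The training points contain $N=\lfloor n'/T\rfloor\ge n/(4T)$ disjoint blocks of length $T$. Each block represents $x$ with probability at least $1/2$, independently of the others. By Chebyshev's inequality, at least $N/4$ blocks do so, except with probability at most $4/N\le V$. The exceptional event contributes at most $bV$ to $\varrho(x)$. Outside it, averaging the weights of the successful blocks shows that $\sigma^2\le8\nu/N\le V$, and hence $s\le s_*$.

Condition on training points $X_j$ outside the exceptional event. Taylor's formula and (2.4) give
$$|E\hat\eta_i-\eta_i(x)|\le C\psi(h)\le C\tau .$$
Let $\zeta=\hat\eta-E\hat\eta$ and $\theta=1/(\sigma\sqrt b)$. Then $|\theta u_j|\le\sigma/\sqrt b\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$Ee^{\pm\theta\zeta_i}\le e^{\beta_i},\qquad\beta_i=b^{-1}\sum_j|u_j|\eta_i(X_j).$$
Here $\beta_i\le2\nu$ and $\sum_i\beta_i\le2\nu/b$. Therefore
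$$E\cosh(\theta\|\zeta\|_\infty)\le1+\sum_i(e^{\beta_i}-1)\le C/b .$$
Jensen's inequality, with exponent $1/\log(e/b)\le1$, yields $E\exp\{\theta\|\zeta\|_\infty/\log(e/b)\}\le C$. Together with the bias bound, this gives
$$E\exp\{2\|\hat\eta-\eta(x)\|_\infty/s\}\le C .$$
The first case now follows from Lemma 2.2. If $k=1$, the selected class has gap at most $2\|\hat\eta-\eta(x)\|_\infty$, whose expectation is at most $Cs$. ■

**Theorem 2.4** For every $\lambda,\omega$ and every distribution in $\mathcal D_*^{(\lambda,\omega)}$, the estimates above satisfy $\|\{e_n\}\|_*\le C\Lambda_m$.

**Proof.** We may assume $n\ge n_0(d,\lambda,\omega)$, since the earlier terms form a sequence of norm at most $1/\epsilon_{n_0}$.

Condition on the training data. We have $|\mathcal G_j|\le n^{9\cdot2^{jd}}$. By Hoeffding's inequality, with probability at least $1-2/n$, the validation error of every $g\in\mathcal G_j$ is within $\operatorname{pen}(j)$ of $L(g)$, for every $j$. Take $j$ with $\sqrt{q_n}\le2^{-j}<2\sqrt{q_n}$, and call the cubes of this generation *coarse*. Then $\operatorname{pen}(j)\le C\epsilon_nq_n^{d/4}\sqrt{\log n}$.

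Averaged over the seeds, the gap of a candidate's prediction is at most $\sum_i\pi_i\Delta_i+k/n^2$. On each coarse cube the best seed does at least as well as this average. By (1.1) and (2.1), there is $\delta=\delta(d,\lambda)>0$ such that
$$e_n\le\int\varrho\,d\mu+C\epsilon_nn^{-\delta}.\tag{2.7}$$
In (2.7) we may choose nonrandom parameters $\ell,h,k,\tau,b$ separately on each coarse cube, using the true distribution.

Take $\ell=\lambda$. Once $b\ge\sup p$ has been chosen on a coarse cube, take the dyadic $h$ with
$$\tfrac12q_nb^{1/(3d)}<h\le q_nb^{1/(3d)},$$
and let $\tau$ be $\psi(h)$ rounded up to a multiple of $1/n$. These values are admissible by (2.1), and the cubes of side $h$ refine the coarse cubes. The definition of $M$ gives
$$V\le C(M\epsilon_n)^2b^{-1/3},\qquad s_*\le\tau+CM\epsilon_nb^{1/3}\log(e/b).\tag{2.8}$$
Put $\Phi(t)=\min(1,t^{3/2})$. If $V>b$, then $b^{4/3}\le C(M\epsilon_n)^2$, so $\varrho\le b\le C\Phi(M\epsilon_n)$. If $V\le b$, then Lemma 2.3 applies, and $bV\le C\Phi(M\epsilon_n)$. It remains to choose $b$ and $k$.

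*General $\psi$.* Take $b=1$ and $k=\min(m,n)$. Then $s_*\le CM\epsilon_n$. Either the first case of Lemma 2.3 is available for this $k$, or $p<4/n$. Thus
$$\varrho\le Cr_m(CM\epsilon_n)+C\Phi(M\epsilon_n)+4/n .$$
By (2.6),
$$\int_0^\infty\{r_m(CM/u)+\Phi(M/u)\}\,du\le CM\log m+3M .$$
Now (2.7), (2.3), Fubini's theorem and Lemma 2.1 give $\|\{e_n\}\|_*\le C\log m$.

*Power decay.* Put $\kappa=\gamma/(4d)$. We have $\psi(h)\le C\epsilon_nb^\kappa$ and $1/n\le\epsilon_nb^\kappa$. Hence (2.8) gives $s_*\le CM\epsilon_nb^\kappa$.

Moreover, $|p(x)-p(z)|\le C\|x-z\|^\gamma$ on $I$. For $\lambda=0$ this follows from power decay. For $\lambda\ge1$, the Taylor polynomials of the $\eta_i$ at points of $I$ are uniformly bounded on $I$, so the gradients of the $\eta_i$ are uniformly bounded there. By (2.1), we can fix $\delta'\in(0,1/2)$ so that $p$ oscillates by at most $n^{-\delta'}/2$ on every coarse cube $R$, for $n\ge n_0$.

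Let $p_R=\sup_Rp$, and let $b$ be $\max(p_R,n^{-\delta'})$ rounded up to a multiple of $1/n$.

If $p_R\le n^{-\delta'}$, take $k=1$. Then $s_*\le CM\epsilon_nn^{-\kappa\delta'}$.

If $p_R>n^{-\delta'}$, then $b/4\le p\le b$ on $R$. Take $k=\min(m,\lceil16/b\rceil)$, which is at most $n$ for $n\ge n_0$. Then $k=m$ or $k\ge4/p(x)$. Also $k\le k(x):=\min(m,\lceil16/p(x)\rceil)$.

In both cases,
$$\varrho\le Cr_{k(x)}(CMp^\kappa\epsilon_n)+C\Phi(M\epsilon_n)+CM\epsilon_nn^{-\kappa\delta'}.$$
Here $k(x)$, $M$ and $p$ do not depend on $n$. By (2.6),
$$\int_0^\infty r_{k(x)}(CMp^\kappa/u)\,du\le CMp^\kappa\log(17/p)\le CM .$$
Using (2.7), (2.3) and Lemma 2.1 as before, we obtain $\|\{e_n\}\|_*\le C$. ■

The choice $b=k=1$ in this proof gives $e_n\le C\epsilon_n$ for every $\psi$. So the factor $\log m$ cannot be seen at any single sample size. Theorem 2.7 will show that it is nevertheless necessary in Theorem 2.4.

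We turn to lower bounds, with $X$ uniform. Fix a nonzero smooth function $0\le\phi\le1$ supported in $(0,1)^d$, and a small constant $c_0\in(0,1]$. For a cube $Q=z+hI$, not necessarily dyadic, put
$$f_Q(x)=c_0\psi(h)\phi((x-z)/h).$$
A *layer* of side $h$ and size $S$ is a sum $f=\sum_Q\xi_Qf_Q$ over $S$ such cubes in $I$ with disjoint interiors, where the $\xi_Q$ are independent uniform signs. For $|\alpha|=\lambda$ it satisfies
$$|D^\alpha f(x)-D^\alpha f(z)|\le Cc_0\,\omega(h)\min(1,\|x-z\|/h)\le Cc_0\,\omega(\|x-z\|).\tag{2.9}$$

**Lemma 2.5** Let $\eta=\eta^\circ+vf$, where $f$ is a layer, $v\in\mathbb R^m$ is fixed, and $\eta^\circ$ is a random function independent of the signs of $f$. Suppose that $\eta$ and $\eta^\circ$ are probability vectors on $I$, and that
$$\sum_{i:v_i\ne0}v_i^2/\eta_i^\circ\le B,\qquad nBc_0^2h^d\psi(h)^2\le1/32 .$$
Let $\hat s:I\to\{-1,1\}$ be computed from $(D_n,\eta^\circ)$, and put $c_1=\frac14c_0\int\phi$. Under the joint law of $\eta^\circ$, the signs and the data,
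$$P\Big\{\int|f|\,1_{\{\hat s\ne\operatorname{sgn}f\}}\,dx\le c_1Sh^d\psi(h)\Big\}\le e^{-S/32}.$$

**Proof.** Let $P_0$ be the joint law under which the data are drawn from $\eta^\circ$ instead of $\eta$. Under $P_0$, conditionally on $(D_n,\eta^\circ)$, the $S$ variables
$$\int f_Q1_{\{\hat s\ne\xi_Q\}}\Big/\int f_Q$$
are independent, lie in $[0,1]$, and have mean $1/2$. The event in question says that their sum is at most $S/4$. By Hoeffding's inequality its $P_0$-probability is at most $e^{-S/8}$. Also,
$$E_0\Big(\frac{dP}{dP_0}\Big)^2=E\Big(1+\int f^2\sum_{i:v_i\ne0}\frac{v_i^2}{\eta_i^\circ}\,dx\Big)^n\le e^{S/32}.$$
The Cauchy–Schwarz inequality bounds the required probability by $e^{-3S/64}$. ■

**Theorem 2.6** Let $a_n\ge0$ and $\|a\|_*\le1$. For every $\{g_n\}$ there is a distribution in $\mathcal D^{(\lambda,\omega)}$ such that
$$\sum_{n\ge1}P\{L(g_n)-L^*<ca_n\}\le1/2 .$$

**Proof.** For $k\ge k_0$, let $h_k$ be the least solution of $\psi(h_k)=2^{-k}$. The inequality $\psi(st)\ge s^{\lambda+1}\psi(t)$ gives
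$$h_{k+1}\le2^{-1/(\lambda+1)}h_k,\qquad 2^k\le Ch_k^{-\lambda-1}.$$
We can therefore fix $k_0=k_0(d,\lambda,\omega)\ge3$ so that
$$\sum_{k\ge k_0}\sqrt{h_k}\le\frac12,\qquad\sum_{k\ge k_0}4^kh_k^{-d}\exp\big(-2^{-d-5}h_k^{-1/2}\big)\le\frac12.\tag{2.10}$$
With $A$ as in (2.2), put
$$w_k=\sqrt{h_k}+\frac12\int_{2^{k-2}}^{2^{k-1}}A(u)\,du .$$
Since $\sum_kw_k\le1$, we can cut from $I$ nonoverlapping slabs of widths $w_k$ in the first coordinate. In the $k$th slab place a layer $f_k$ of side $h_k$ and size
$$S_k=\lfloor w_k/h_k\rfloor\lfloor1/h_k\rfloor^{d-1}\ge2^{-d}w_kh_k^{-d}\ge2^{-d}h_k^{-1/2}.$$
Take all signs independent, and set
$$\eta_1=\tfrac12+\sum_kf_k,\qquad\eta_0=1-\eta_1,\qquad\eta_i=0\quad(i\ge2).$$
The supports are disjoint, and the derivatives of $f_k$ up to order $\lambda$ tend uniformly to zero. So the series converges in $C^\lambda$. Any two points meet at most two supports. By (2.9), for small $c_0$ every choice of signs gives a member of $\mathcal D^{(\lambda,\omega)}$ with $1/4\le\eta_1\le3/4$. Replacing a predicted label $i\ge2$ by $0$ can only lower the error, so we assume $g_n\in\{0,1\}$.

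Assign to $n$ the least $k\ge k_0$ with $2^{-k}\le\epsilon_n$. Then $h_k\le q_n$, so $nh_k^d4^{-k}\le1$. In particular, at most $4^kh_k^{-d}$ integers are assigned to $k$.

Apply Lemma 2.5 to $f_k$, with the other layers included in $\eta^\circ$. Take $v=(-1,1,0,\dots,0)$, $B=8$, $c_0\le1/16$ and $\hat s=2g_n-1$. By (1.1),
$$L(g_n)-L^*\ge c\,w_k2^{-k}$$
except with probability at most $e^{-S_k/32}$.

If $k>k_0$, then $1/\epsilon_n>2^{k-1}$. Thus $A\ge a_n$ on $[2^{k-2},2^{k-1}]$, and $w_k2^{-k}\ge a_n/8$. If $k=k_0$, then $w_k2^{-k}\ge\sqrt{h_{k_0}}\,2^{-k_0}\ge ca_n$, because $a_n\le\epsilon_1$.

By (2.10), the sum in the theorem is at most $1/2$ on average over the signs. Hence it is at most $1/2$ for some choice of signs. ■

The next construction uses many classes to make the same point difficult at about $\log_2m$ widely separated sample sizes.

**Theorem 2.7** If $\psi$ does not have power decay, then every $\{g_n\}$ satisfies
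$$\sup_{\mathcal D^{(\lambda,\omega)}}\|\{e_n\}\|_*\ge c\log m .$$

**Proof.** Here $\lambda=0$. Also $\omega(t)/t\to\infty$ as $t\to0$, since otherwise $\omega(t)\asymp t$ on $(0,1]$. Let $J=\lfloor\log_2m\rfloor$ and $K=4^{J/d}$. There are arbitrarily small $t$ with $\omega(t/K)>\omega(t)/2$, because iterating the opposite inequality would give power decay.

For such a $t$, put $h=t/K$ and $N=\max\{n:q_n\ge t\}$. Then
$$N4^Jh^d\omega(h)^2\le1,\qquad\epsilon_N\le\sqrt2\,\epsilon_{N+1}\le\sqrt2\,\omega(t)\le3\omega(h).\tag{2.11}$$
Choose such pairs $(h_j,N_j)$, $1\le j\le J$, successively, so that $h_1\le1$, $\omega(h_1)\le2^{-J-2}$, and
$$\omega(h_{j+1})\le\tfrac12\omega(h_j),\qquad\frac{\omega(h_{j+1})}{h_{j+1}}\ge2\,\frac{\omega(h_j)}{h_j}.$$
Summing separately over $h_j\le t$ and $h_j>t$ gives
$$\sum_j\omega(h_j)\min(1,t/h_j)\le4\omega(t),\qquad t>0.\tag{2.12}$$

Let $f_j$ be independent layers of side $h_j$ and size $\lfloor1/h_j\rfloor^d$. Index $2^J$ of the classes by $y\in\{-1,1\}^J$, give the other classes probability zero, and set
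$$\eta_y=2^{-J}+\sum_{j=1}^Jy_jf_j .$$
These functions add up to one and are at least $2^{-J-1}$. The same is true when one layer is removed. By (2.9) and (2.12), they lie in $\mathcal F^{(0,\omega)}$ for a constant $c_0\le1/8$ independent of $m$.

We may assume that $g_n$ takes values in $\{-1,1\}^J$. Writing $g_{n,j}$ for its coordinates, we have
$$L(g_n)-L^*=2\sum_j\int|f_j|\,1_{\{g_{n,j}\ne\operatorname{sgn}f_j\}}\,dx .$$
For $n\le N_j$, (2.11) allows us to apply Lemma 2.5 with $v_y=y_j$ and $B=2\cdot4^J$. The $j$th integral then has expectation at least $c\,\omega(h_j)\ge c\,\epsilon_{N_j}/3$. Consequently the average of $\|\{e_n\}\|_*$ over the signs is at least
$$c\sum_{j=1}^J\epsilon_{N_j}\sum_{n\le N_j}\Big(\frac1{\epsilon_n}-\frac1{\epsilon_{n-1}}\Big)=cJ.\qquad\blacksquare$$

We can now state the main result.

**Theorem 2.8** Let $\mathcal D$ be either $\mathcal D^{(\lambda,\omega)}$ or $\mathcal D_*^{(\lambda,\omega)}$.

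(i) For all $m\ge2$,
$$c\Lambda_m\le\inf_{\{g_n\}}\sup_{\mathcal D}\big\|\{EL(g_n)-L^*\}\big\|_*\le C\Lambda_m .$$
The upper bound is attained by estimates that do not depend on $\lambda$, $\omega$ or $\mu$.

(ii) Let $a_n\ge0$ and $\|a\|_*\le1$. For every $\{g_n\}$, there is one distribution in $\mathcal D$ for which $EL(g_n)-L^*\ge ca_n$ for every $n\ge1$. For the same distribution, almost surely, $L(g_n)-L^*\ge ca_n$ for all large $n$.

(iii) A positive sequence $\{a_n\}$ is a permanent lower rate for $\mathcal D$ if and only if
$$\sum_{n\ge1}\Big(\frac1{\epsilon_n}-\frac1{\epsilon_{n-1}}\Big)\sup_{k\ge n}a_k<\infty .$$

**Proof.** Part (ii) follows from Theorem 2.6 and the Borel–Cantelli lemma. Part (i) follows from (ii) and Theorems 2.4 and 2.7. Sufficiency in (iii) follows from (ii) by scaling.

For necessity, apply Definition 1.1 to the estimates of Theorem 2.4. For some distribution, $a_n$ is eventually at most a constant multiple of $e_n$. Since $\|\{e_n\}\|_*<\infty$, we get $\|a\|_*<\infty$. ■

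Theorem 2.8 contains the minimax theorem of [1]. The upper rate follows from $e_n\le\|\{e_n\}\|_*\epsilon_n$. The lower rate follows, at every $N$, from (ii) with $a_n=\epsilon_N1_{\{n=N\}}$, a sequence of norm one.

It also contains lower bounds of the kind proved in [7]. If $a_n=o(\epsilon_n)$, choose a subsequence with $\sum_ja_{n_j}/\epsilon_{n_j}\le1$ and replace the other terms by zero. Part (ii) then shows that $\{a_n\}$ is an individual lower rate.

For $\omega(t)=t^\gamma$ and nonincreasing $a_n$, the test reads $\sum_na_n/(n\epsilon_n)<\infty$. This gives the example in the introduction. Regression behaves differently.

**Proposition 2.9** Let $\omega(t)=t^\gamma$ with $0<\gamma<1$. For any sequence of estimates $\hat\eta^{(n)}$ of $\eta_1$, some distribution in $\mathcal D^{(\lambda,\omega)}$ satisfies $E\int|\hat\eta^{(n)}-\eta_1|\,dx\ge c\epsilon_n$ for all $n$.

**Proof.** Repeat the construction of Theorem 2.6, but spread every layer over $I$, with $S_k=\lfloor1/h_k\rfloor^d$. The sequence $h_k$ is geometric, so the series converges in $C^\lambda$ and
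$$\sum_kh_k^\gamma\min(1,t/h_k)\le Ct^\gamma .$$
By (2.9), the distributions belong to the class when $c_0$ is small.

For the $k$ assigned to $n$, apply Lemma 2.5 with $\hat s=\operatorname{sgn}(\hat\eta^{(n)}-\eta_1^\circ)$, where $\operatorname{sgn}0=1$. Wherever $\hat s\ne\operatorname{sgn}f_k$, we have $|\hat\eta^{(n)}-\eta_1|\ge|f_k|$. So the $L_1$ error is at least a constant multiple of $2^{-k}$, and hence of $\epsilon_n$, except with probability $e^{-S_k/32}$. By (2.10), for some choice of signs these exceptional probabilities add up over $n$ to at most $1/2$. ■

In particular, Theorem 2.4 cannot be obtained by bounding the excess error by an $L_1$ or $L_2$ regression error, which is the route taken in [1].

## 3 Classification with nonstandard cost

Let $m=2$ and $0<\alpha<2$. Following [1, Section 3], consider
$$L^{(\alpha)}(g)=\alpha P\{Y=0,g(X)=1\}+(2-\alpha)P\{Y=1,g(X)=0\}.$$
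Put $\alpha_0=\alpha$ and $\alpha_1=2-\alpha$. The rule $g^*=1_{\{\eta_1\ge\alpha/2\}}$ is optimal, and
$$L^{(\alpha)}(g)-L^{(\alpha)}(g^*)=\int\big(\max_i\alpha_i\eta_i-\alpha_g\eta_g\big)\,d\mu=2\int\Big|\eta_1-\frac\alpha2\Big|\,1_{\{g\ne g^*\}}\,d\mu.\tag{3.1}$$

**Theorem 3.1** All three parts of Theorem 2.8 hold for the excess cost (3.1), with $m=2$ and with constants that may also depend on $\alpha$.

**Proof.** For the upper bound, form $\pi$ from the vector $(\alpha_i\hat\eta_i/2)_i$, and validate with half the cost, which lies in $[0,1]$. The distance of this vector from $(\alpha_i\eta_i/2)_i$ in the maximum norm is at most $\|\hat\eta-\eta\|_\infty$. The case $k=m$ of Lemma 2.2 does not require the coordinates to add up to one. Hence Lemma 2.3, with $b=1$ and $k=2$, holds for the weighted gaps. The argument for general $\psi$ in Theorem 2.4 then bounds the norm of the expected excess costs by a constant.

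For the lower bound, take $\eta_1=\alpha/2+\sum_kf_k$ in Theorem 2.6. For small $c_0$ we have $\eta_1\ge\alpha/4$ and $\eta_0\ge(2-\alpha)/4$, also after removing a layer. Thus Lemma 2.5 applies with $B=4/\alpha+4/(2-\alpha)$, provided $Bc_0^2\le1/32$. With (3.1) in place of (1.1), the rest of that proof is unchanged.

The three assertions follow from these two bounds as in the proof of Theorem 2.8. ■
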